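# Dimension-Free Selections of Convex Sets and the Sensitivity of Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ nonempty bounded closed convex subsets of a Hilbert space, we show that one can pick a point in each so that the distances between the points are at most $15\sqrt{\log 2n}$ times the Hausdorff distances between the sets. In $L^p$, $2\le p<\infty$, the factor is $15(\log 2n)^{1-1/p}$. Both orders of growth are best possible. The same method shows how far the Hölder exponent $1/2$ of the sensitivity theory of variational inequalities can be improved when a feasible point is sought in place of the exact solution. For a pseudo-Lipschitz closed convex constraint in a Hilbert space, with a parameter space of metric entropy $O(r^{-a})$, local selections exist for every exponent below $(a+2)/(2a+2)$, and in general for no exponent above it. We apply these results to feasible approximate solutions of monotone generalized variational inequalities and convex programs with Lipschitz data.

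## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $(\Lambda,d)$ and $(M,d)$ be metric spaces. Convex programs and many equilibrium problems with variable data lead to the *parametric generalized variational inequality* (GVI)

$$0\in F(x,\mu)+N_{K(\lambda)}(x). \tag{1.1}$$

Here $F:X\times M\to2^{X^*}$, each $K(\lambda)\subset X$ is nonempty, closed and convex, and $N_{K(\lambda)}(x)$ is the normal cone. The usual hypothesis on the constraint is the *pseudo-Lipschitz (Aubin) property* at a point $(\lambda_0,x_0)$ with $x_0\in K(\lambda_0)$. It asks for neighborhoods $U$ of $x_0$ and $V$ of $\lambda_0$, and a constant $k>0$, such that

$$K(\lambda')\cap U\subset K(\lambda)+k\,d(\lambda,\lambda')\overline B_X\qquad(\lambda,\lambda'\in V). \tag{1.2}$$

Building on work of Dafermos [4], Yen [19] proved that the solution is Hölder continuous of order $1/2$ in $\lambda$ when $X$ is a Hilbert space and $F$ is single-valued, Lipschitz and strongly monotone. Domokos [6] passed to reflexive spaces. Kien [13] treated (1.1) with arbitrary metric parameter spaces. His computation, applied to the duality mapping of $L^p$, $p>2$ (see [13, Example 3]), gives the exponent $1/p$.

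The solution map is in particular a *selection* of $K$, that is, $x(\lambda)\in K(\lambda)$. So these theorems produce Hölder selections in infinite dimension over every metric space. For the exact solution, the exponent $1/2$ cannot be raised even in the plane (Example 2 below). We ask how much of this loss is forced by the constraint itself: how stably can a feasible point be chosen?

In an $N$-dimensional Euclidean space, the Steiner point is a selection with Lipschitz constant of order $\sqrt N$ for the Hausdorff distance. This order is optimal, and no Lipschitz rule exists in infinite dimension [17, 18]. The theory of Fefferman and Shvartsman [11] has constants depending on the dimension of the sets. Messerschmidt [15] needs no bound on the dimension, but obtains pointwise Lipschitz continuity only on a dense set. For $n$ sets of arbitrary dimension, one can select along the random trees of Fakcharoenphol, Rao and Talwar [10] and then average, which gives the factor $O(\log n)$. We know of no better earlier bound in Hilbert space.

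In this paper we show that the correct factor is of order $\sqrt{\log n}$ in Hilbert space and $(\log n)^{1-1/p}$ in $L^p$, $2\le p<\infty$. The first statement is a counterpart, for selections, of the extension theorem of Johnson and Lindenstrauss [12]. For constraints satisfying (1.2) we then obtain local selections with

- the modulus of continuity $O(t(\log(1/t))^{1-1/p})$, if $X=L^p$, $2\le p<\infty$, and $V$ has finite upper box dimension;
- every Hölder exponent below $(a+2)/(2a+2)$, if $X$ is a Hilbert space and $V$ has metric entropy $O(r^{-a})$.

The modulus and the critical exponent are optimal over these classes of parameter spaces. The critical exponent exceeds $1/2$ for every $a$, and tends to $1/2$ as $a\to\infty$.

Two classical ideas enter the proofs. Following Ball's treatment of Lipschitz extension [2], we use duality to produce a reversible Markov chain. Following Nash [16], we bound its displacement by its production of entropy. The link with convex sets is Lemma 2.4, which follows their support functions along the heat flow of the chain.

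Throughout, $\theta$ is a number attached to $X$ in one of the following ways:

$$\theta=\begin{cases}1/2,& X\text{ a Hilbert space},\\ 1-1/p,& X=L^p(\Omega),\ \Omega\ \sigma\text{-finite},\ 2\le p<\infty,\\ 1,& X\text{ an arbitrary Banach space}.\end{cases} \tag{1.3}$$

Sec. 2 contains the tools, and Sec. 3 the selection theorems. In Sec. 4 we specialize them to condition (1.2) and prove optimality. Sec. 5 deals with GVIs and convex programs.

## 2. Auxiliaries

We write $\mathcal C(X)$ for the family of nonempty bounded closed convex subsets of $X$, and $h$ for the Hausdorff distance. Lipschitz continuity of a map into $\mathcal C(X)$ refers to $h$. Logarithms are natural.

**Definition 2.1.** *A set is $r$-separated if its distinct points are at distance greater than $r$. The packing number $N(r)$ of a metric space is the supremum of the cardinalities of its $r$-separated subsets, and $\log N(r)$ is its metric entropy.*

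The first lemma is a variant of a standard truncation argument (cf. [7, Sec. 3E]).

**Lemma 2.1.** *Assume (1.2). Then, on some neighborhood $\widetilde V\subset V$ of $\lambda_0$, the formula*

$$\widetilde K(\lambda)=K(\lambda)\cap\overline B(x_0,2k\,d(\lambda,\lambda_0))$$

*defines a $10k$-Lipschitz map into $\mathcal C(X)$ with $\widetilde K(\lambda_0)=\{x_0\}$.*

*Proof.* Choose $\widetilde V$ so that all these balls lie in $U$. Let $\lambda\ne\lambda'$ be in $\widetilde V$, and put $r=k\,d(\lambda,\lambda_0)$ and $\delta=k\,d(\lambda,\lambda')$. By (1.2) there is $z\in K(\lambda)$ with $\|z-x_0\|\le r$, so $\widetilde K(\lambda)\neq\emptyset$.

For $x'\in\widetilde K(\lambda')$, take $y\in K(\lambda)$ with $\|y-x'\|\le\delta$. Then $\|y-x_0\|\le2r+3\delta$. With $\tau=3\delta/(r+3\delta)$, the point $x=(1-\tau)y+\tau z$ belongs to $\widetilde K(\lambda)$, and $\|x-y\|\le\tau(3r+3\delta)\le9\delta$. ∎

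In the rest of this section, $(I,d)$ is a finite metric space, and the sets $K_i\in\mathcal C(X)$, $i\in I$, satisfy $h(K_i,K_j)\le d_{ij}:=d(i,j)$. Put

$$\sigma_i(x^*)=\inf_{x\in K_i}\langle x^*,x\rangle .$$

Each $\sigma_i$ is continuous, concave and positively homogeneous, and

$$|\sigma_i(x^*)-\sigma_j(x^*)|\le d_{ij}\|x^*\|. \tag{2.1}$$

The symbol $\sum_{i,j}$ denotes a sum over ordered pairs of distinct indices.

**Lemma 2.2.** *Let $\omega_{ij}=\omega_{ji}>0$ for $i\ne j$. Suppose that no choice of $x_i\in K_i$ satisfies $\|x_i-x_j\|\le\omega_{ij}$ for all $i\ne j$. Then there are $x^*_{ij}=-x^*_{ji}\in X^*$, not all zero, such that*

$$\sum_i\sigma_i\Big(\sum_jx^*_{ij}\Big)\ge\frac12\sum_{i,j}\omega_{ij}\|x^*_{ij}\|. \tag{2.2}$$

*Proof.* Order $I$. The convex set $\{(x_i-x_j)_{i<j}:x_i\in K_i\}$ misses the open convex set $\{(y_{ij})_{i<j}:\|y_{ij}\|<\omega_{ij}\}$. By separation, some nonzero $(x^*_{ij})_{i<j}$ satisfies

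$$\sum_{i<j}\langle x^*_{ij},x_i-x_j\rangle\ge\sum_{i<j}\omega_{ij}\|x^*_{ij}\|\quad\text{for all choices of }x_i\in K_i .$$

Extend the family antisymmetrically and take the infimum over the $x_i$. ∎

**Definition 2.2.** *A network on $I$ consists of symmetric weights $w_{ij}\ge0$ and symmetric lengths $\ell_{ij}>0$, $i\ne j$, such that the numbers $\kappa_{ij}=w_{ij}\ell_{ij}^2$ satisfy $\sum_{i,j}\kappa_{ij}=1$. Its edges are the pairs with $w_{ij}>0$.*

Given a network, put $\pi_i=\sum_j\kappa_{ij}$ and discard the indices with $\pi_i=0$. Then $\pi$ is a probability measure on $I$. For a function $f$ on $I$ and an antisymmetric function $Y$ on the edges, scalar or vector valued, set

$$(\nabla f)_{ij}=\frac{f_i-f_j}{\ell_{ij}},\qquad(\operatorname{div}Y)_i=\frac1{\pi_i}\sum_jw_{ij}\ell_{ij}Y_{ij},\qquad\Delta=\operatorname{div}\nabla .$$

Summation by parts gives

$$\sum_i\pi_if_i(\operatorname{div}Y)_i=\frac12\sum_{i,j}w_{ij}\ell_{ij}(f_i-f_j)Y_{ij}. \tag{2.3}$$

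The matrices $P_t=e^{-t\Delta}$ are stochastic, and $\pi_iP_t(i,j)=\pi_jP_t(j,i)$. As $t\to\infty$, $P_t$ converges to $\pi$-averaging over the connected components. By (2.3), $\operatorname{div}Y$ has mean zero on each component, so $P_t\operatorname{div}Y\to0$.

For nonempty $B\subset I$, let $u(t)=P_t(\mathbf 1_B/\pi(B))$, so that $\sum_i\pi_iu_i(t)=1$. Define

$$g_B(t)=\frac12\sum_{i,j}w_{ij}\ell_{ij}|u_i(t)-u_j(t)|,\qquad D_i(t)=\sum_jP_t(i,j)\,d_{ij}.$$

We write $g_i$ for $g_{\{i\}}$. Since $P_t$ is self-adjoint in $L^2(\pi)$, (2.3) shows that, in any Banach space,

$$\|(P_t\operatorname{div}Y)_i\|\le g_i(t)\,\|Y\|_\infty . \tag{2.4}$$

**Lemma 2.3.** *For every nonempty $B\subset I$,*

$$\int_0^\infty g_B(t)^2\,dt\le\frac12\log\frac1{\pi(B)}. \tag{2.5}$$

*If $Y$ takes values in a Hilbert space, then*

$$\int_0^\infty\|P_t\operatorname{div}Y\|_{L^2(\pi)}^2\,dt\le\frac14\|Y\|^2_{L^2(\kappa)}. \tag{2.6}$$

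*Proof.* For $t>0$, $u(t)$ is positive on the components meeting $B$. It vanishes on the others, which we ignore. The function $E(t)=\sum_i\pi_iu_i\log u_i$ is nonnegative by Jensen's inequality, and $E(0)=\log(1/\pi(B))$. By (2.3) and the inequality between the logarithmic and arithmetic means,

$$-E'(t)=\frac12\sum_{i,j}w_{ij}(u_i-u_j)(\log u_i-\log u_j)\ge\sum_{i,j}w_{ij}\frac{(u_i-u_j)^2}{u_i+u_j}.$$

Since $\sum_{i,j}\kappa_{ij}(u_i+u_j)=2$, the Cauchy–Schwarz inequality gives $g_B^2\le-E'/2$. Integration yields (2.5).

For (2.6), write $\operatorname{div}Y=\Delta f$. This is possible because $\operatorname{div}Y$ has mean zero on each component. By (2.3),

$$2\langle\Delta f,f\rangle_{L^2(\pi)}=\|\nabla f\|^2_{L^2(\kappa)}=\langle Y,\nabla f\rangle_{L^2(\kappa)} .$$

Hence $\|\nabla f\|_{L^2(\kappa)}\le\|Y\|_{L^2(\kappa)}$. By the spectral theorem, the left side of (2.6) equals $\frac12\langle\Delta f,f\rangle_{L^2(\pi)}$, and (2.6) follows. ∎

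The next inequality is the key to all our upper bounds.

**Lemma 2.4.** *Let $Y$ take values in $X^*$, and put $\xi(t)=P_t\operatorname{div}Y$. Then*

$$\log2\cdot\sum_i\sigma_i\Big(\sum_jw_{ij}\ell_{ij}Y_{ij}\Big)\le\int_0^\infty\sum_i\pi_i\|\xi_i(t)\|\,\frac{D_i(t)}t\,dt. \tag{2.7}$$

*Proof.* The function $\Phi(t)=\sum_i\pi_i\sigma_i(\xi_i(t))$ is continuous and tends to $0$ at infinity. The left side of (2.7) is $\Phi(0)\log2$. Since $\xi(2t)=P_t\xi(t)$, concavity, reversibility and (2.1) give

$$\begin{aligned}\Phi(2t)&\ge\sum_j\sum_i\pi_jP_t(j,i)\,\sigma_j(\xi_i(t))\\&\ge\sum_i\sum_j\pi_iP_t(i,j)\big[\sigma_i(\xi_i(t))-d_{ij}\|\xi_i(t)\|\big]\\&=\Phi(t)-\sum_i\pi_i\|\xi_i(t)\|D_i(t).\end{aligned}$$

Divide by $t$ and integrate. It remains to observe that

$$\int_\epsilon^R\frac{\Phi(t)-\Phi(2t)}t\,dt=\int_\epsilon^{2\epsilon}\frac{\Phi(t)}t\,dt-\int_R^{2R}\frac{\Phi(t)}t\,dt\longrightarrow\Phi(0)\log2$$

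as $\epsilon\to0$ and $R\to\infty$. ∎

## 3. Continuity Properties of Selections

Our main result is the following.

**Theorem 3.1.** *Let $X$ and $\theta$ be as in (1.3), and let $K_1,\dots,K_n\in\mathcal C(X)$. Then there exist $x_i\in K_i$ such that*

$$\|x_i-x_j\|\le15\,\big(\log(i+j)\big)^\theta\,h(K_i,K_j)\quad\text{for all }i,j. \tag{3.1}$$

*If $X$ is reflexive, the same holds for every infinite sequence in $\mathcal C(X)$.*

*Remark 1.* The bound depends neither on the dimensions nor on the diameters of the sets. As explained in Sec. 1, the order $\log n$ for $\theta=1$ also follows from [10]. The new cases are those with $\theta<1$.

The following example shows that $\theta$ cannot be lowered in any of the three cases. It uses averaging over the discrete cube, in the spirit of Enflo [9].

*Example 1.* Let $X=L^p[0,1]$, $2\le p\le\infty$. Divide $[0,1]$ into equal intervals $J_1,\dots,J_m$. Let $Q_m$ consist of the $n=2^m$ functions that are constant on each $J_i$ and have values $\pm1$. For $\eta\in Q_m$ put

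$$K_\eta=\{x\in X:\ \|x\|_p\le1,\ \|x-\eta\|_1\le1/2\}.$$

Let $x\in K_\eta$, $\zeta\in Q_m$ and $\delta=\|\eta-\zeta\|_1$. Then $(1-\tau)x+\tau\zeta\in K_\zeta$ for $\tau=\delta/(\frac12+\delta)\le2\delta$. Hence

$$h(K_\eta,K_\zeta)\le4\|\eta-\zeta\|_1. \tag{3.2}$$

Now choose any points $x_\eta\in K_\eta$, and let $\eta^i$ be $\eta$ with its sign changed on $J_i$. Since $\int\eta x_\eta\ge1/2$,

$$\frac12\le2^{-m}\sum_\eta\sum_{i=1}^m\int_{J_i}\eta\,x_\eta=2^{-m-1}\sum_\eta\sum_{i=1}^m\int_{J_i}\eta\,(x_\eta-x_{\eta^i}).$$

So $\int_{J_i}|x_\eta-x_{\eta^i}|\ge1/m$ for some $\eta$ and $i$. By Hölder's inequality,

$$\|x_\eta-x_{\eta^i}\|_p\ge m^{-1/p},\qquad\text{while}\qquad\|\eta-\eta^i\|_1=2/m. \tag{3.3}$$

Thus every choice expands some Hausdorff distance by a factor of at least $\frac18(\log_2n)^{1-1/p}$.

*Proof of Theorem 3.1.* A repeated set receives the point chosen at its first occurrence. We may therefore work on a subset $I\subset\{1,\dots,n\}$ on which $d_{ij}=h(K_i,K_j)$ is a metric. Put $L_{ij}=\log(i+j)$, and suppose that (3.1) cannot be achieved. Let $x^*_{ij}$ be given by Lemma 2.2 with $\omega_{ij}=15L_{ij}^\theta d_{ij}$. Define

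$$\ell_{ij}=d_{ij},\qquad w_{ij}=\frac{\|x^*_{ij}\|}{d_{ij}L_{ij}^{1-\theta}} .$$

After multiplying all $x^*_{ij}$ by one positive constant, these data form a network. On its edges put $Y_{ij}=x^*_{ij}/(w_{ij}\ell_{ij})$, so that $\|Y_{ij}\|=L_{ij}^{1-\theta}$. Set

$$\overline L=\sum_{i,j}\kappa_{ij}L_{ij}=\sum_{i,j}d_{ij}L_{ij}^\theta\|x_{ij}^*\|>0 .$$

By (2.2) and (2.7),

$$\frac{15}2\,\overline L\log2\le\int_0^\infty\sum_i\pi_i\|\xi_i(t)\|\frac{D_i(t)}t\,dt. \tag{3.4}$$

We first estimate the displacement. For $f=d(i,\cdot)$ we have $|\nabla f|\le1$ and $D_i(t)=(P_tf)_i$. Hence $D_i(0)=0$, and (2.4) gives

$$|D_i'(t)|=|(P_t\operatorname{div}\nabla f)_i|\le g_i(t).$$

Hardy's inequality yields $\int_0^\infty(D_i/t)^2dt\le4\int_0^\infty g_i^2\,dt$.

Put $\rho_i(t)=\max\{g_i(t),D_i(t)/t\}$, which is positive for $t>0$. Let $\nu$ be the measure $\pi_i\rho_i(t)^2dt$ on $I\times(0,\infty)$. By (2.5), and by Gibbs' inequality together with $\sum_i1/(i(i+1))\le1$, its total mass satisfies

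$$|\nu|\le\frac52\sum_i\pi_i\log\frac1{\pi_i}\le\frac52\sum_i\pi_i\log\big(i(i+1)\big)\le5\overline L. \tag{3.5}$$

Keep the network fixed and consider the linear operator

$$(TZ)(i,t)=\frac{(P_t\operatorname{div}Z)_i}{\rho_i(t)}$$

on antisymmetric functions $Z$. We identify such functions with arbitrary functions on the edges $i<j$, each edge having mass $2\kappa_{ij}$. With $q=1/(1-\theta)\in[2,\infty]$, we claim that

$$\|TZ\|_{L^q(\nu;X^*)}\le\|Z\|_{L^q(\kappa;X^*)}. \tag{3.6}$$

For $\theta=1$ this follows from (2.4), and for a Hilbert space it follows from (2.6). Let $X=L^p(\Omega)$. The same two estimates hold for complex scalars. They show that $T$ has norm at most one as an operator

$$L^\infty(\kappa;L^1(\Omega))\to L^\infty(\nu;L^1(\Omega))\quad\text{and}\quad L^2(\kappa;L^2(\Omega))\to L^2(\nu;L^2(\Omega)).$$

By the Riesz–Thorin theorem for mixed norms [3], the norm remains at most one when the reciprocals of the outer and inner exponents are interpolated linearly. Giving weight $2/p$ to the second pair, we obtain the outer exponent $p=q$ and the inner exponent $p/(p-1)$. This proves (3.6).

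Finally, $\|Y\|_{L^q(\kappa;X^*)}=\overline L^{\,1-\theta}$. By Hölder's inequality, (3.5) and (3.6), the right side of (3.4) is at most

$$\int\|TY\|\,d\nu\le|\nu|^\theta\,\|TY\|_{L^q(\nu;X^*)}\le5\overline L .$$

This contradicts (3.4), since $\frac{15}2\log2>5$.

For an infinite sequence in a reflexive space, $\prod_iK_i$ is compact in the product of the weak topologies. Each inequality (3.1) defines a closed subset, and we have shown that these subsets have the finite intersection property. ∎

*Remark 2.* For $X=L^p(\Omega)$ with $1<p<2$, interpolation with $L^\infty(\kappa;L^\infty(\Omega))$ gives (3.1) with $\theta=1/p$. We do not know the optimal exponent in this range.

Dudley's chaining method [8] now carries Theorem 3.1 over to infinite parameter spaces.

**Theorem 3.2.** *Let $X$ be reflexive, let $\theta$ be as in (1.3), and let $K:\Lambda\to\mathcal C(X)$ be $k$-Lipschitz. Suppose that the packing numbers of $\Lambda$ satisfy $\int_0^1(\log2N(r))^\theta dr<\infty$. Then $K$ has a selection such that*

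$$\|x(\lambda)-x(\lambda')\|\le360\,k\int_0^{d(\lambda,\lambda')}\big(\log2N(r)\big)^\theta dr\qquad(\lambda,\lambda'\in\Lambda).$$

*Proof.* Put $e(r)=(\log2N(r))^\theta$, and choose an integer $j_0$ with $2^{-j_0}\ge\operatorname{diam}\Lambda$. Take nested maximal $2^{-j}$-separated sets $A_j$, $j\ge j_0$. Enumerate their union so that each $A_j$ is an initial segment. Theorem 3.1 gives points $x_b\in K(b)$ with

$$\|x_b-x_{b'}\|\le15k\,e(2^{-j})\,d(b,b')\qquad(b,b'\in A_j).$$

For $\lambda\in\Lambda$, choose $b_j\in A_j$ with $d(b_j,\lambda)\le2^{-j}$, and put $x_j(\lambda)=x_{b_j}$. Then

$$\|x_{j+1}(\lambda)-x_j(\lambda)\|\le\tfrac{45}2k\,2^{-j}e(2^{-j-1})\le90k\int_{2^{-j-2}}^{2^{-j-1}}e(r)\,dr .$$

So $x(\lambda)=\lim_jx_j(\lambda)$ exists. It lies in $K(\lambda)$, because $x_j(\lambda)$ is within $k2^{-j}$ of this closed set.

If $2^{-j-1}<d(\lambda,\lambda')\le2^{-j}$, then $j\ge j_0$ and

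$$\|x_j(\lambda)-x_j(\lambda')\|\le45k\,2^{-j}e(2^{-j})\le90k\int_0^{2^{-j-1}}e(r)\,dr .$$

Adding the two tails gives the assertion. ∎

When the entropy grows like a power of $1/r$, chaining is wasteful, and the integral may even diverge. In Hilbert space a direct use of Lemma 2.4 gives the correct critical exponent.

**Theorem 3.3.** *Let $X$ be a Hilbert space and let $K:\Lambda\to\mathcal C(X)$ be $k$-Lipschitz. Suppose that $\log N(r)\le Ar^{-a}$ for $0<r\le1$, where $A,a>0$. Then, for every*

$$0<\alpha<\frac{a+2}{2a+2},$$

*$K$ has a selection with $\|x(\lambda)-x(\lambda')\|\le Ck\,d(\lambda,\lambda')^\alpha$. The constant $C$ depends only on $A$, $a$, $\alpha$ and $\operatorname{diam}\Lambda$.*

*Proof.* Rescaling $K$, we may take $k=1$. Since $\Lambda$ is bounded, we may assume $\alpha>1/2$. By weak compactness it suffices to treat a finite set $I\subset\Lambda$, with $C$ independent of $I$.

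Suppose that there is no selection on $I$ for some value of $C$. Apply Lemma 2.2 with $\omega_{ij}=Cd_{ij}^\alpha$. Put $\ell_{ij}=d_{ij}^\alpha$ and $w_{ij}=\|x_{ij}^*\|/\ell_{ij}$, and normalize the $x^*_{ij}$ to obtain a network. On its edges put $Y_{ij}=x^*_{ij}/\|x^*_{ij}\|$. By (2.2), (2.7), (2.6) and the Cauchy–Schwarz inequality,

$$C\log2\le\Big(\int_0^\infty\sum_i\pi_iD_i(t)^2\,\frac{dt}{t^2}\Big)^{1/2}. \tag{3.7}$$

It suffices to bound this integral in terms of $A$, $a$, $\alpha$ and $\operatorname{diam}\Lambda$. The part over $t\ge1$ is at most $(\operatorname{diam}\Lambda)^2$.

Put $b=1+(1+a)(2\alpha-1)$. Our assumptions on $\alpha$ say that $1<b<2$. Fix $0<t\le1$, and set $r=t^{1/b}$ and $\delta=r^{1+a}$. Then

$$t\delta^{1-2\alpha}=r,\qquad t\delta^{2-2\alpha}=r^{2+a}. \tag{3.8}$$

Let $B\subset I$ be a nonempty subset of a closed ball of radius $r$ with center $c$. Put $f=d(c,\cdot)$ and $u(s)=P_s(\mathbf 1_B/\pi(B))$. If $d_{ij}\le\delta$, then $|f_i-f_j|\le\delta^{1-\alpha}\ell_{ij}$. Otherwise $|f_i-f_j|\le\delta^{1-2\alpha}\ell_{ij}^2$. Therefore

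$$\Big|\frac d{ds}\sum_i\pi_iu_if_i\Big|=\frac12\Big|\sum_{i,j}w_{ij}(u_i-u_j)(f_i-f_j)\Big|\le\delta^{1-\alpha}g_B(s)+\delta^{1-2\alpha}.$$

The sum $\sum_i\pi_iu_i(s)f_i$ is the $\pi$-average of $P_sf$ over $B$, and it is at most $r$ when $s=0$. Also, $D_i(t)\le r+(P_tf)_i$ for $i\in B$. Integrating over $[0,t]$ and using (2.5) and (3.8), we get

$$\min_{i\in B}D_i(t)\le3r+r\Big(r^a\log\frac1{\pi(B)}\Big)^{1/2}. \tag{3.9}$$

Let $y>0$. By (3.9), the indices in one such ball with $D_i(t)>(3+y)r$ have total mass at most $\exp(-y^2r^{-a})$. At most $\exp(Ar^{-a})$ balls cover $I$. Since $r\le1$,

$$\pi\{i:D_i(t)>(3+y)r\}\le\min\{1,\exp((A-y^2)r^{-a})\}\le e^{A-y^2}.$$

Consequently $\sum_i\pi_iD_i(t)^2\le C_Ar^2=C_At^{2/b}$, where $C_A$ depends only on $A$. As $b<2$, the function $t^{2/b-2}$ is integrable on $(0,1]$. This gives the required bound in (3.7). ∎

## 4. Special Cases

We return to the local hypothesis used in [6, 13, 19].

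**Theorem 4.1.** *Let $X$ be reflexive and let $\theta$ be as in (1.3). Suppose that $K$ has closed convex values and satisfies (1.2) at $(\lambda_0,x_0)$. Let $N(r)$ be the packing numbers of $V$, and let $A,a>0$. In each of the following cases, $K$ has a selection on a neighborhood of $\lambda_0$ with $x(\lambda_0)=x_0$ and the stated regularity.*

(i) *If $N(r)\le Ar^{-a}$ for $0<r\le1$, its modulus of continuity is $O(t(\log(1/t))^\theta)$ as $t\to0$.*

(ii) *If $X$ is a Hilbert space and $\log N(r)\le Ar^{-a}$ for $0<r\le1$, it is Hölder continuous of any prescribed order $\alpha<(a+2)/(2a+2)$.*

*Proof.* Apply Theorem 3.2 or Theorem 3.3 to the map $\widetilde K$ of Lemma 2.1. ∎

Part (ii) covers parameters that are functions, such as obstacles or coefficients. A bounded subset of $C^s([0,1]^m)$ with the supremum metric has entropy $O(r^{-m/s})$ [14]. For such parameters every exponent below $(m+2s)/(2m+2s)$ is available.

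Neither the modulus in (i) nor the critical exponent in (ii) can be improved.

**Theorem 4.2.** *In each of the following cases there are a compact metric space $\Lambda$, a point $\lambda_0\in\Lambda$ and a Lipschitz map $K:\Lambda\to\mathcal C(X)$ with the stated properties.*

(i) *For $X=L^p[0,1]$, $2\le p<\infty$: $N(r)=O(1/r)$, and no selection near $\lambda_0$ has modulus of continuity $o(t(\log(1/t))^{1-1/p})$.*

(ii) *For $X=L^2[0,1]$ and any $a>0$: $\log N(r)=O(r^{-a})$, and no selection near $\lambda_0$ is Hölder continuous of order greater than $(a+2)/(2a+2)$.*

*Proof.* Let $(c_j)$ be a decreasing positive geometric sequence, and let $(m_j)$ be an increasing sequence of positive integers. In the notation of Example 1, define

$$\Lambda=\{0\}\cup\bigcup_{j\ge1}c_jQ_{m_j}\subset L^1[0,1],\qquad K(0)=\{0\},\qquad K(c_j\eta)=c_jK_\eta .$$

Then $\Lambda$ is compact, and we take $\lambda_0=0$. On each level, $K$ is $4$-Lipschitz by (3.2). If $\|\lambda\|_1=c_j>\|\lambda'\|_1$, then $\|\lambda-\lambda'\|_1\ge c_j-c_{j+1}$, while $h(K(\lambda),K(\lambda'))\le2c_j$. So $K$ is Lipschitz on $\Lambda$.

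An $r$-separated set has at most one point of norm at most $r/2$. Hence

$$N(r)\le1+\sum_{j:\,c_j>r/2}2^{m_j}.$$

Every neighborhood of $0$ contains the $j$-th level for all large $j$. By (3.3), every selection changes by at least $c_jm_j^{-1/p}$ between some two points of this level at distance $t_j=2c_j/m_j$.

For (i), take $m_j=j$ and $c_j=2^{-j}$. Then $N(r)\le1+4/r$. The change is at least $\frac12t_jj^{1-1/p}$, and $\log(1/t_j)\sim j\log2$.

For (ii), take $p=2$, $m_j=2^j$ and $c_j=m_j^{-1/a}$. Then $\log N(r)=O(r^{-a})$. The change is at least

$$m_j^{-1/a-1/2}=(t_j/2)^{(a+2)/(2a+2)}. \qquad ∎$$

We have not decided whether the critical exponent itself is always attained.

For comparison, we recall the familiar fact that a small parameter space does not help the exact solution of (1.1).

*Example 2.* Let $X=R^2$, $F(x)=\{x\}$, $\Lambda=[0,1]$, and

$$K(\lambda)=\operatorname{conv}\{(s,\,1-s^2+|s^2-\lambda|):0\le s\le1\}.$$

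This map is $1$-Lipschitz. The solution $x(\lambda)$ is the point of least norm in $K(\lambda)$, and $x(0)=(0,1)$. For $0<\lambda<1$, the set contains $(\sqrt\lambda,1-\lambda)$, which has norm less than $1$. It also lies in the half-plane $x_2\ge1+\lambda-2\sqrt\lambda\,x_1$. Hence the first coordinate of $x(\lambda)$ exceeds $\sqrt\lambda/2$.

## 5. Applications

The better moduli become available for (1.1) once an arbitrarily small error is allowed in the inequality. The constraint is still satisfied exactly, and strong monotonicity is not needed.

In this section $X$ is reflexive and $\theta$ is as in (1.3). The map $K:\Lambda\to\mathcal C(X)$ is $k$-Lipschitz, and its values lie in a convex set $D$ of diameter at most $R$. The pairs $z=(\mu,\lambda)$ range over a set $Z\subset M\times\Lambda$, equipped with the sum metric, and $N(r)$ refers to $Z$. A point $x\in K(\lambda)$ is an *$\epsilon$-solution* of (1.1) if

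$$G(x,z):=\sup\{\langle y^*,x-y\rangle:\ y\in K(\lambda),\ y^*\in F(y,\mu)\}\le\epsilon .$$

**Theorem 5.1.** *In addition to the assumptions above, suppose that:*

(c₁) *for each $\mu\in M$, $F(\cdot,\mu)$ is monotone on $D$, with nonempty values contained in $\gamma\overline B_{X^*}$;*

(c₂) *$h(F(x,\mu),F(x',\mu'))\le l(\|x-x'\|+d(\mu,\mu'))$ on $D\times M$.*

*Let $\epsilon>0$, $c=(\gamma+lR)(k+1)$ and $k_\epsilon=k+c(k+1)R/\epsilon$. In each of the following cases, $\epsilon$-solutions $x_\epsilon(z)$, $z\in Z$, can be chosen with the stated regularity.*

(i) *If $Z$ has $n$ points, $x_\epsilon$ is Lipschitz with constant $15k_\epsilon(\log2n)^\theta$.*

(ii) *If $N(r)=O(r^{-a})$ for some $a>0$, $x_\epsilon$ has modulus of continuity $O(k_\epsilon t(\log(1/t))^\theta)$.*

(iii) *If $X$ is a Hilbert space and $\log N(r)=O(r^{-a})$ with $a>0$, $x_\epsilon$ is Hölder continuous of any prescribed order below $(a+2)/(2a+2)$, with constant $O(k_\epsilon)$.*

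*Proof.* First, each $K(\lambda)$ contains a point $\bar x$ with $G(\bar x,z)\le0$. This is a form of the Debrunner–Flor lemma [5], and we recall the argument. Given finitely many $y_i\in K(\lambda)$ and $y_i^*\in F(y_i,\mu)$, the matrix $a_{ij}=\langle y_i^*,y_j-y_i\rangle$ satisfies $a_{ij}+a_{ji}\le0$. By the minimax theorem, some convex combination $x$ of the $y_j$ has $\langle y_i^*,x-y_i\rangle\le0$ for every $i$. Weak compactness then gives $\bar x$.

The function $G(\cdot,z)$ is convex and $\gamma$-Lipschitz. When $z$ is replaced by $z'$, a pair $(y,y^*)$ in the definition of $G$ can be replaced by a pair admissible for $z'$. Its components move by at most $k\,d(z,z')$ and, up to an arbitrarily small error, $l(k+1)d(z,z')$. Hence

$$|G(x,z)-G(x',z')|\le c\,(\|x-x'\|+d(z,z'))\qquad(x,x'\in D). \tag{5.1}$$

Let $S_\epsilon(z)\in\mathcal C(X)$ be the set of $\epsilon$-solutions. We estimate its variation by the usual convexity argument (cf. [1]). Let $x'\in S_\epsilon(z')$, and choose $y\in K(\lambda)$ with $\|y-x'\|\le k\,d(z,z')$. By (5.1), $G(y,z)\le\epsilon+\delta$, where $\delta=c(k+1)d(z,z')$. With $\tau=\delta/(\epsilon+\delta)$, the point $(1-\tau)y+\tau\bar x$ belongs to $S_\epsilon(z)$ and lies within $R\delta/\epsilon$ of $y$.

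Thus $S_\epsilon$ is $k_\epsilon$-Lipschitz, and Theorems 3.1–3.3 apply. ∎

*Remark 3.* Suppose that $F(\cdot,\mu)$ is strongly monotone with constant $\beta>0$ and that (1.1) has a solution $x(z)$. Testing $G$ at the midpoint of $x(z)$ and $x_\epsilon(z)$ gives $\|x_\epsilon(z)-x(z)\|\le2\sqrt{\epsilon/\beta}$. So the solution map is a uniform limit of exactly feasible maps with the regularity of Theorem 5.1.

Consider finally the convex program

$$\varphi(x,\mu)\longrightarrow\min,\qquad x\in K(\lambda). \tag{5.2}$$

An $\epsilon$-solution now means a feasible point whose value exceeds the minimum by at most $\epsilon$.

**Theorem 5.2.** *Under the standing assumptions of this section, let $\varphi:D\times M\to\mathbb R$ be convex in $x$ and $\gamma$-Lipschitz for the sum metric. Then the conclusions of Theorem 5.1 hold for (5.2), with $c=\gamma(k+2)$.*

*Proof.* The minimum in (5.2) is attained, and the optimal value is $\gamma(k+1)$-Lipschitz in $z$. Hence $G(x,z)=\varphi(x,\mu)-\min_{K(\lambda)}\varphi(\cdot,\mu)$ is convex in $x$, vanishes at a point of $K(\lambda)$, and satisfies (5.1). The last part of the preceding proof applies. ∎

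For $F=\{0\}$ or $\varphi=0$, every feasible point is an $\epsilon$-solution. Example 1 and Theorem 4.2 therefore show that, for $X=L^p[0,1]$ with $2\le p<\infty$, the logarithmic powers in Theorems 5.1 and 5.2 are optimal. For $X=L^2[0,1]$, so is the critical Hölder exponent.
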